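\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Definition}{Definition}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Barrier for Backward Elimination of Redundant Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backward elimination discards features one at a time until no collinear pair is left. We study it in the model where each pair among~$m$ features is collinear independently with probability~$p$. Although collinearity-free sets of order~$\log(mp)/p$ exist and are easy to find, we prove that every elimination rule guided by collinearity counts retains only~$O(1/p)$ features, whatever its memory or computing power. For fixed~$p$, the expected output therefore stays bounded as~$m\to\infty$. When~$p\to0$ and~$mp\to\infty$, we show that the classical maximum degree rule retains~$(\kappa+o(1))/p$ features, for a constant~$5.5\le\kappa<7.6$ given by an explicit recursion, and that no rule using only degrees does asymptotically better.

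\vspace{0.1in}\noindent\textbf{Key words:} Data Redundancy, Backward Elimination, Random Graphs, Stable Sets, Greedy Vertex Cover.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C80, 60C05, 68W40.
\end{abstract}

\section{Introduction}\label{intro}

A standard way to reduce redundancy in a dataset is to discard a feature that is highly correlated with the others, update the scores, and repeat~\cite[Chapter~3]{kuhn}. Motivated by this heuristic, Ganesan~\cite{ganesan} modelled the collinear pairs by the random graph~$G(m,p)$, added conflict sets for multicollinearity, and estimated the largest size of a feature set that avoids both. That estimate counts the features that are available. Here we ask how many of them elimination actually finds.

A set without collinear pairs is a stable set of~$G(m,p)$. If~$mp\to\infty$ and~$p$ is bounded away from one, the largest stable set has size asymptotic to~$2\log(mp)/|\log(1-p)|$, and greedy forward selection finds one of half that size~\cite{frieze,gm,jlr}. The best known backward method repeatedly deletes a vertex of maximum degree. This is the greedy algorithm for vertex cover. In the complement graph it is the smallest-last ordering~\cite{matula} and the removal phase of the hidden clique algorithm of~\cite{feige}. It always attains the Tur\'an bound~\cite{griggs}, which here is about~$1/p$. When degrees are bounded on average, deletion heuristics can be followed by differential equations~\cite{wormald,weigt,spz}, and forward methods that use degrees are analysed in~\cite{js,umar}. For growing~$mp$, we know of no earlier result that locates the output of maximum degree deletion between the orders~$1/p$ and~$\log(mp)/p$.

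In this paper we show that the order is~$1/p$, and that a better use of the scores cannot recover the missing logarithm. In particular, on~$G(m,1/2)$ every rule based on degrees ends with a stable set of bounded expected size, while forward selection finds about~$\log_2m$ vertices. For~$1/m\ll p\ll1$ we also obtain the sharp constant and identify an optimal rule.

Section~\ref{sec_bar} contains the general barrier, followed by a lemma on random graphs with given degrees that is used in its proof. Section~\ref{sec_opt} contains the sharp result, followed by a lemma on the system of equations that defines the constant.

\section{Backward Elimination}\label{sec_bar}

Fix~$p_0<1$ and let~$0<p\le p_0$. Let~$G=G(m,p)$, where vertices represent features and edges represent collinear pairs. An elimination starts from~$V_m=\{1,\ldots,m\}$, and at step~$t=m,m-1,\ldots,2$ it chooses~$v_t\in V_t$ and sets~$V_{t-1}=V_t\setminus\{v_t\}$. We write~$G_t$ for the graph induced on~$V_t$ and~$d_t(u)$ for the degree of~$u$ in~$G_t$. The number of retained features is
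\[L:=\max\{t: G_t\text{ has no edges}\}.\]

\begin{Definition}\label{rule_def}
A \emph{score-based rule} has a random seed independent of~$G$. Its history~${\cal F}_t$ consists of the seed, all~$(V_s,d_s)$ with~$s\ge t$, and all edges shown at steps~$s>t$. On the basis of~${\cal F}_t$, it makes one of two moves at step~$t$.\\
$(i)$ \emph{Degree move}: it chooses~$v_t$ as an arbitrary function of~${\cal F}_t$.\\
$(ii)$ \emph{Pair move} (if~$G_t$ has an edge): it is shown a uniformly random edge of~$G_t$ and, using this edge and~${\cal F}_t$, chooses one of the two endpoints as~$v_t$.\\
A rule that makes only degree moves is a \emph{degree rule}.
\end{Definition}

For example, the degree rule MAX deletes a vertex of maximum degree, with ties broken by any function of the history. The rule KJ makes pair moves as long as it can and deletes an endpoint of larger degree. If the edges carry i.i.d.\ continuous strengths, then the strongest surviving edge is conditionally uniform. So KJ is the heuristic of Kuhn and Johnson~\cite{kuhn}, with the mean correlation of a feature replaced by its number of collinear partners. We do not treat real-valued scores.

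Our first result bounds all these rules at once.

\begin{Theorem}\label{barrier}
For every~$\gamma>0$ there is a constant~$C=C(\gamma,p_0)$ such that, for all~$m\ge1$, all~$0<p\le p_0$ and every score-based rule,
\begin{equation}\label{tail}
\PP\left(L\ge\frac{x}{p}\right)\le\frac{C}{x^{\gamma}}\qquad\text{for all }x\ge1.
\end{equation}
In particular~$\EE L=O(1/p)$, uniformly in~$m$ and in the rule. Conversely, if~$mp\ge1$, then both MAX and KJ satisfy~$\EE L\ge1/(2p)$.
\end{Theorem}

A rule knows every edge that meets a deleted vertex, since it sees which degrees drop. What it lacks is a direct view of the features it keeps, and Theorem~\ref{barrier} measures how much of that is needed. Suppose that an algorithm makes degree moves and may also read the neighbourhoods of~$r$ vertices without deleting them. A degree rule can simulate it by deleting each vertex as soon as it is read or deleted. Hence the algorithm retains at most~$r+O(1/p)$ features in expectation. It also matters that the edge in a pair move is random. A rule that could prescribe one endpoint could delete all neighbours of a chosen vertex, and so imitate forward selection.

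The idea of the proof is that differences between degrees revert to zero, whichever vertex is deleted. For a high moment of these differences, the reversion outweighs anything that selection can achieve. The deleted vertices then have nearly average degree, and the edge density hardly moves until~$pt$ is bounded. We use the standard fact that a Binomial variable~$S$ with~$\EE S\ge1$ satisfies
\begin{equation}\label{rosenthal}
\EE|S-\EE S|^k\le C_k(\EE S)^{k/2}\qquad(k\ge2).
\end{equation}

\emph{Proof of Theorem~\ref{barrier}}: Fix an even integer~$k\ge100$. The constants~$C$ and~$x_0$ below depend only on~$k$ and~$p_0$, the value of~$C$ may change from line to line, and~$x_0$ is sufficiently large. Let~$\lambda_t$ be the average degree of~$G_t$ and put
\[\Psi_t:=\sum_{u,w\in V_t}(d_t(w)-d_t(u))^k,\qquad Y_t:=\frac{\Psi_t}{t^2(pt)^{k/2}},\qquad \zeta_t:=\frac{d_t(v_t)-\lambda_t}{\sqrt{pt}}.\]
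Call~$t$ \emph{regular} if~$Y_t\le(pt)^{k/10}$ and~$|\lambda_t-pt|\le(pt)^{3/5}$. Let~$E_T$ be the event that all~$T\le t\le m$ are regular, so that~$E_{m+1}$ always holds. We prove that
\begin{equation}\label{reg_est}
\PP(E_T^c)\le C(pT)^{-k/10}\qquad\text{whenever }pT\ge x_0.
\end{equation}
If~$T$ is regular and~$pT>1$, then~$G_T$ has an edge and so~$L<T$. Taking~$T=\lceil x/p\rceil$ and~$k\ge10\gamma$ in~(\ref{reg_est}) thus gives~(\ref{tail}), where the range~$x<x_0$ is covered by increasing~$C$.

\medskip\noindent\emph{Step 1 (Conditional law)}. Given~${\cal F}_t$, the graph~$G_t$ is uniform among the graphs on~$V_t$ with degrees~$d_t$. Indeed, fix a history and replace the part of~$G$ inside~$V_t$ by another graph with the same degrees. This changes neither the probability of~$G$ nor any~$d_s$ with~$s\ge t$. An edge shown at a step~$s>t$ contains~$v_s\notin V_t$, so it is still present and has the same chance of being shown. The history is therefore equally likely under the two graphs. For the same reason, after an edge is shown at step~$t$, the graph~$G_t$ is uniform among those with degrees~$d_t$ that contain this edge.

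\medskip\noindent\emph{Step 2 (Drift)}. We claim that if~$t$ is regular and~$\mu:=pt\ge x_0$, then
\begin{equation}\label{drift}
\EE\left(Y_{t-1}+\frac{\zeta_t^k}{t}\;\middle|\;{\cal F}_t\right)\le\left(1-\frac1t\right)Y_t+\frac Ct.
\end{equation}
We drop the subscript~$t$ and write~$X_{uw}=d(w)-d(u)$ and
\[\sigma:=(\Psi/t^2)^{1/k}+\sqrt\mu\le2\mu^{3/5}.\]
By Jensen's inequality,
\begin{equation}\label{jensen}
\sum_u(d(u)-\lambda)^k\le\frac{\Psi}{t}\le t\mu^{3k/5}.
\end{equation}
Using~$d(u)\le\lambda+|d(u)-\lambda|$ and H\"older's inequality, we get for~$0\le i\le k-1$ that
\begin{equation}\label{holder}
\sum_{u,w}(|X_{uw}|^i+1)\,d(u)\le2t^2\sigma^i(\lambda+\sigma)\le Ct^2\sigma^i\mu.
\end{equation}

Let~$\PP^*$ and~$\EE^*$ refer to conditioning on~${\cal F}_t$ and on the shown edge, if there is one. Then~$v=v_t$ is determined. In a degree move put~$B=\{v\}$ and~$d^*=d(v)$. In a pair move with shown edge~$vv'$ put~$B=\{v,v'\}$ and~$d^*=d(v)-1$. For~$u\notin B$ let~$\pi_u=\PP^*(uv\in G_t)$. By Step~1, we can estimate~$\pi_u$ by Lemma~\ref{edge_lem}, stated at the end of this section.

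If~$\mu\ge t^{1/10}$, then~(\ref{jensen}) gives~$|d(u)-\mu|\le2\mu^{7/10}$ for all~$u$. So Lemma~\ref{edge_lem}$(b)$ applies with~$\varepsilon=2\mu^{-3/10}$, and we set~$\theta=1$. If~$\mu<t^{1/10}$, then~(\ref{jensen}) shows that all degrees are at most~$3t^{1/10}$. So Lemma~\ref{edge_lem}$(a)$ applies, and with~$\theta=d^*/\lambda$ it gives
\[\pi_u=\frac{\theta d(u)}{t}\left(1+O(t^{-4/5})\right)=\frac{\theta d(u)}{t}+O(t^{-8/5}).\]
Since~$X_{uw}$ is an integer, in both cases we have for~$u,w\notin B$ that
\begin{equation}\label{revert}
X_{uw}^{k-1}(\pi_w-\pi_u)\ge\left(\theta-\frac1{20}\right)\frac{X_{uw}^k}{t}\quad\text{and}\quad\pi_u\le\frac{2\theta d(u)}{t}.
\end{equation}

Deleting~$v$ replaces~$X=X_{uw}$ by~$X-\xi$, where~$\xi=\ind(wv\in G_t)-\ind(uv\in G_t)$. We have~$(X-\xi)^k\le X^k-kX^{k-1}\xi+C(X^{k-2}+1)|\xi|$, and so for~$u,w\notin B$,
\begin{equation}\label{pair_one}
\EE^*(X-\xi)^k\le\left(1-\frac{k(\theta-1/20)}{t}\right)X^k+\frac{C\theta}{t}(X^{k-2}+1)(d(u)+d(w)).
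\end{equation}
If one of~$u,w$ equals~$v'$, we use only~$|\xi|\le1$ and~$|X|\le t$ to get
\begin{equation}\label{pair_two}
(X-\xi)^k\le\left(1-\frac kt\right)X^k+C(|X|^{k-1}+1).
\end{equation}
Let~$R=C\sum_w(|X_{v'w}|^{k-1}+1)$ be the total of the last terms in~(\ref{pair_two}), with~$R=0$ in a degree move. The terms of~$\Psi$ that involve~$v$ disappear, and their sum is
\[\Gamma:=2\sum_wX_{vw}^k\ge2t(d(v)-\lambda)^k.\]

If~$|\theta-1|\le1/20$, then summing~(\ref{pair_one}) and~(\ref{pair_two}) and using~(\ref{holder}) gives
\begin{equation}\label{psi_est}
\EE^*\Psi_{t-1}\le\left(1-\frac{0.9k}{t}\right)\Psi-\frac\Gamma2+Ct\sigma^{k-2}\mu+R.
\end{equation}
If~$|\theta-1|>1/20$, the same summation gives
\[\EE^*\Psi_{t-1}\le\left(1+\frac kt\right)\Psi-\Gamma+C\theta t\sigma^{k-2}\mu+R.\]
In this case~$|d(v)-\lambda|\ge|\theta-1|\lambda-1\ge(1+\theta)\mu/100$, so that~$\Gamma/2\ge(1+\theta)t(\mu/100)^k$. For large~$x_0$ this exceeds
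\[\frac{2k\Psi}{t}+C\theta t\sigma^{k-2}\mu=O\left((1+\theta)t\mu^{3k/5}\right),\]
and~(\ref{psi_est}) holds again.

In a pair move, a vertex~$u$ is an endpoint of the shown edge with probability~$2d(u)/(\lambda t)$. Hence~(\ref{holder}) gives~$\EE(R\mid{\cal F}_t)\le Ct\sigma^{k-1}\le Ct\sigma^{k-2}\mu$. By Young's inequality,~$\sigma^{k-2}\mu\le\delta\Psi/t^2+C_\delta\mu^{k/2}$ for every~$\delta>0$. Averaging~(\ref{psi_est}) over the shown edge and choosing~$\delta$ small, we obtain
\[\EE\left(\Psi_{t-1}+t\mu^{k/2}\zeta_t^k\mid{\cal F}_t\right)\le\left(1-\frac{0.8k}{t}\right)\Psi_t+Ct\mu^{k/2}.\]
We divide by~$(t-1)^2(p(t-1))^{k/2}$. Since~$k\ge100$ and~$t\ge x_0$, we have~$(1-1/t)^{-k/2-2}\le1+0.6k/t$, and~(\ref{drift}) follows.

\medskip\noindent\emph{Step 3 (Iteration)}. Put~$Z_t=Y_t\ind(E_{t+1})$ and~$z_t=\zeta_t^k\ind(E_t)$. From~(\ref{drift}),
\begin{equation}\label{stopped}
\EE\left(Z_{t-1}+\frac{z_t}{t}\;\middle|\;{\cal F}_t\right)\le\left(1-\frac1t\right)Z_t+\frac Ct\qquad(pt\ge x_0).
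\end{equation}
We may assume that~$mp\ge x_0$. Then~$\EE Z_m\le C$ by~(\ref{rosenthal}), and downward induction gives~$\EE Z_t\le C$ whenever~$pt\ge x_0$.

Fix~$T\le m$ with~$pT\ge x_0$ and let~$T'=\min(2T,m)$. Summing~(\ref{stopped}) gives
\begin{equation}\label{z_sum}
\sum_{T<t\le T'}\frac{\EE z_t}{t}\le C.
\end{equation}
Moreover,~$Z_t+C\sum_{T<i\le t}1/i$ is a nonnegative supermartingale as~$t$ decreases from~$T'$ to~$T$. By the maximal inequality,
\begin{equation}\label{fail_one}
\PP\left(\max_{T\le t\le T'}Z_t>(pT)^{k/10}\right)\le C(pT)^{-k/10}.
\end{equation}

Next, the edge density~$\rho_t=\lambda_t/(t-1)$ satisfies the identity
\begin{equation}\label{density}
\rho_{t-1}-\rho_t=-\frac{2(d_t(v_t)-\lambda_t)}{(t-1)(t-2)}\qquad(t\ge3).
\end{equation}
So if~$t\ge T$ and~$E_{t+1}$ holds, then
\[|\rho_t-p|\le Q_T:=|\rho_m-p|+C\sqrt p\sum_{T<s\le m}s^{-3/2}z_s^{1/k}.\]
We have~$\|z_s^{1/k}\|_k\le1+\EE z_s$. Applying Minkowski's inequality, the bound~(\ref{z_sum}) on each block~$(2^iT,2^{i+1}T]$, and~(\ref{rosenthal}) for~$\rho_m$, we get~$\|Q_T\|_k\le C\sqrt{p/T}$. By Markov's inequality,
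\begin{equation}\label{fail_two}
\PP\left(2TQ_T+1>(pT)^{3/5}\right)\le C(pT)^{-k/10}.
\end{equation}
Suppose that the largest index~$t$ that is not regular lies in~$[T,T']$. Then~$Z_t=Y_t$ and~$|\lambda_t-pt|\le2TQ_T+1$, so one of the events in~(\ref{fail_one}) and~(\ref{fail_two}) occurs. Summing over the blocks starting at~$T,2T,4T,\ldots$ proves~(\ref{reg_est}).

\medskip\noindent\emph{Step 4 (Lower bound)}. Both MAX and KJ satisfy~$\EE(d_t(v_t)\mid{\cal F}_t)\ge\lambda_t$. For KJ this holds because a random endpoint of a random edge has mean degree~$\sum_ud_t(u)^2/\sum_ud_t(u)\ge\lambda_t$. By~(\ref{density}) we get~$\EE\rho_T\le p$ for~$T=\lceil1/p\rceil$, so the number~$e(G_T)$ of edges has mean at most~$T/2$. Both rules remove an edge at every step until none is left. Thus~$L\ge T-e(G_T)$ and~$\EE L\ge1/(2p)$.\qed

\subsection*{Edge Probabilities Given the Degrees}

Let~$H$ be uniform among the graphs with a given degree sequence~$d$ on a set~$V$ of~$t$ vertices. Let~$M=\sum_ud(u)>0$, let~$\Delta$ be the maximum degree, and fix~$v\in V$. We let~$\PP^*$ be either the law of~$H$, or its law conditioned on the presence of a given possible edge~$vv'$. In these two cases we define~$B$,~$d^*$ and~$\pi_u=\PP^*(uv\in H)$ as in Step~2 above.

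\begin{Lemma}\label{edge_lem}
$(a)$ If~$\Delta^2/M$ is smaller than a suitable absolute constant, then for all~$u\notin B$,
\[\pi_u=\frac{d(u)d^*}{M}\left(1+O\left(\frac{\Delta^2}{M}\right)\right).\]
$(b)$ There are~$t_0$ and~$\varepsilon_0>0$ with the following property. Suppose that~$t\ge t_0$, that~$t^{1/10}\le\mu\le p_0t$ and~$1/\mu\le\varepsilon\le\varepsilon_0$, and that~$|d(u)-\mu|\le\varepsilon\mu$ for all~$u$. Then for all~$u,w\notin B$,
\[\pi_w-\pi_u=(1+O(\varepsilon))\frac{d(w)-d(u)}{t}\quad\text{and}\quad\pi_u=(1+O(\varepsilon))\frac\mu t.\]
All constants in~$(b)$ depend only on~$p_0$.
\end{Lemma}

Part~$(a)$ is the special case of Theorem~1 of Gao and Ohapkin~\cite{gao} in which at most one edge is prescribed and none is forbidden. Finer formulas than~$(b)$ are known when the degrees lie in a narrower window~\cite{lw,mckay}. We prove~$(b)$ directly, by a switching and by the neighbourhood trades of the Curveball sampler~\cite{curveball}.

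\emph{Proof of Lemma~\ref{edge_lem}$(b)$}: For distinct vertices~$a,b$, let~$D_{ab}$ be the set of vertices outside~$\{a,b\}$ that are adjacent to exactly one of~$a$ and~$b$. Put~$q=(1-p_0)/2$ and~$c=q/24$, and take~$\varepsilon_0\le c$. We first show that, without conditioning,
\begin{equation}\label{sym_diff}
\PP(\#D_{ab}\le c\mu)\le t^{-10}.
\end{equation}

Let~$n_j$ count the graphs with degrees~$d$ and~$\#D_{ab}=j$, and consider one of them with~$j\le2c\mu$. Let~$S$ be the set of common neighbours of~$a$ and~$b$, and let~$U$ be the set of other vertices adjacent to neither. Then~$\#S\ge(1-4c)\mu$ and~$\#U\ge t-(1+5c)\mu\ge qt$. We count the triples~$(x,y,z)$ of distinct vertices with~$x\in S$,~$y\in U$,~$yz\in H$ and~$xz\notin H$. Necessarily~$z\notin\{a,b\}$. If~$z$ has~$r(z)$ neighbours in~$U$, then the number of choices for~$x$ is at least~$\#S-1-(d(z)-r(z))\ge r(z)-6c\mu$. Since~$\sum_zr(z)\ge qt\mu/2$, the Cauchy--Schwarz inequality shows that the number of triples is at least
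\[\sum_zr(z)(r(z)-6c\mu)\ge\frac{q^2t\mu^2}{8}.\]
Replacing the edges~$bx,yz$ by~$by,xz$ preserves all degrees and adds~$x$ and~$y$ to~$D_{ab}$. Each resulting graph arises in at most~$(j+2)^2\cdot2\mu\le32c^2\mu^3$ ways. Therefore~$n_j\le256c^2q^{-2}n_{j+2}\le n_{j+2}/2$. Iterating, the probability in~(\ref{sym_diff}) is at most~$(c\mu+1)2^{-\lfloor c\mu/2\rfloor}$, and this is at most~$t^{-10}$ for large~$t_0$.

We now prove~$(b)$ under the assumption that
\begin{equation}\label{sym_star}
\PP^*(\#D_{ab}\le c\mu)\le t^{-9}\quad\text{for all }a\ne b.
\end{equation}
This suffices. Indeed, in the unconditioned case~(\ref{sym_star}) follows from~(\ref{sym_diff}). The conclusion in that case gives~$\PP(vv'\in H)\ge1/t$, and then~(\ref{sym_diff}) implies~(\ref{sym_star}) in the conditioned case as well.

For~$A\subseteq V\setminus\{a,b\}$, suppose we reveal all pairs except~$ax$ and~$bx$ with~$x\in A$, and also reveal how many neighbours each~$x\in A$ has in~$\{a,b\}$. This determines~$D_{ab}\cap A$ and the number of its vertices joined to~$a$, and these vertices form a uniformly random subset of that size. We call this a \emph{trade} between~$a$ and~$b$ on~$A$. It is valid under~$\PP^*$ provided the prescribed edge, if any, is among the revealed pairs.

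Fix distinct~$u,w\notin B$. A trade between~$u$ and~$w$ on~$V\setminus\{u,w\}$ gives
\begin{equation}\label{trade}
\pi_w-\pi_u=(d(w)-d(u))\beta(v),\quad\text{where}\quad\beta(z):=\EE^*\left(\frac{\ind(z\in D_{uw})}{\#D_{uw}}\right)
\end{equation}
and~$0/0=0$. By~(\ref{sym_star}), we have~$\sum_z\beta(z)=1-O(t^{-9})$ and~$\beta(z)\le(c\mu)^{-1}+t^{-9}=O(\varepsilon)$ for every~$z$.

To compare~$\beta(v)$ with~$\beta(z)$ for~$z\notin B\cup\{u,w\}$, we trade between~$v$ and~$z$ on~$A=V\setminus(B\cup\{z\})$. Put~$D=D_{vz}\cap A$. If~$D$ contains both or neither of~$u,w$, then an even number of the pairs~$uv,uz,wv,wz$ are edges. So~$D_{uw}$ contains both or neither of~$v,z$, and the contributions to~$\beta(v)$ and~$\beta(z)$ agree. Otherwise, say~$u\in D$ and~$w\notin D$. Then exactly one of~$v,z$ lies in~$D_{uw}$, and~$\#D_{uw}$ is determined by the revealed information. Which of the two lies in~$D_{uw}$ is decided by which is joined to~$u$, and the two conditional probabilities differ by at most~$(|d(v)-d(z)|+1)/\#D$. This is~$O(\varepsilon)$ unless~$\#D_{vz}\le c\mu$. Consequently,
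\[|\beta(v)-\beta(z)|\le O(\varepsilon)(\beta(v)+\beta(z))+t^{-9}.\]
Summing over~$z\notin B\cup\{u,w\}$ and using~$\varepsilon\ge1/t$, we get~$\beta(v)=(1+O(\varepsilon))/t$. With~(\ref{trade}) this is the first assertion. The second follows because the~$\pi_u$,~$u\notin B$, have sum~$d^*$ and differ from each other by~$O(\varepsilon\mu/t)$.\qed

\section{The Optimal Degree Rule}\label{sec_opt}

In this section we find the asymptotic output of the best degree rule. The constant is defined by a recursion. For an integer~$n\ge1$, put~$f^{(n)}_n\equiv1$ on~$[0,\infty)$, and for~$j=n-1,\ldots,0$ put
\begin{equation}\label{f_def}
f^{(n)}_j(\tau):=\min\left(1,\;(j+1)\int_0^\tau e^{-js}f^{(n)}_{j+1}(\tau-s)\,ds\right).
\end{equation}
Let
\begin{equation}\label{kappa_def}
w_n:=\int_0^\infty e^{-2\tau}f_0^{(n)}(\tau)\,d\tau\quad\text{and}\quad\kappa:=\lim_{n\to\infty}n^2w_n.
\end{equation}
Lemma~\ref{cap_lem} below shows that the limit exists and that~$5.5\le\kappa<7.6$.

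\begin{Theorem}\label{sharp}
Suppose that~$p=p(m)\to0$ and~$mp\to\infty$. For the rule MAX,
\begin{equation}\label{max_lim}
pL\longrightarrow\kappa
\end{equation}
in probability and in mean. Conversely, for every sequence of degree rules and every~$\delta>0$,
\begin{equation}\label{opt_lim}
\PP\left(L\le\frac{\kappa+\delta}{p}\right)\longrightarrow1.
\end{equation}
\end{Theorem}

Thus the greedy vertex cover of~$G(m,p)$ has~$m-(\kappa+o(1))/p$ vertices with high probability. The best degree rule finds only a fraction~$(\kappa+o(1))/(2\log(mp))$ of the optimal number of features.

The answer is the same in the model of~\cite{ganesan} with multicollinearity, if the conflict sets are independent of~$G$ and have size at most~$D$, where~$mp/(D+1)\to\infty$. The conflict sets can be included in the seed, so~(\ref{opt_lim}) still applies. To attain the bound, first pass to a conflict-free set of at least~$m/(D+1)$ features, chosen without looking at~$G$, and then run MAX.

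The proof uses~(\ref{reg_est}) to skip to a time when the average degree is a large constant. From there we follow the differential equation method~\cite{wormald}, with inequalities in place of equations so that all rules are covered. We need the following notion.

\begin{Definition}\label{sub_def}
Let~$g_0,\ldots,g_n$ be locally Lipschitz functions on an interval starting at~$0$, all bounded above by~$1$. They form a \emph{subsolution} if for each~$j<n$,
\[g_j'\le(j+1)g_{j+1}-jg_j\]
almost everywhere. They form a \emph{supersolution} if for each~$j<n$ the reverse inequality holds almost everywhere on~$\{g_j<1\}$.
\end{Definition}

\emph{Proof of Theorem~\ref{sharp}}: Fix~$0<\varepsilon<1/2$ and then a large constant~$x$. Put
\[T=\lceil x/p\rceil,\quad n_1=\lfloor(1-\varepsilon)x\rfloor,\quad n_2=\lceil(1+\varepsilon)x\rceil,\quad\eta=x^{-3},\quad\tau^*=2\log x.\]
Then~$T\to\infty$,~$pT\to x$, and~$T\le m$ for large~$m$. By~(\ref{reg_est}) with~$k=100$, we have~$\PP(E_T^c)\le Cx^{-10}$. We condition on an arbitrary history~${\cal F}_T$ in which~$E_T$ holds. Until the last paragraph of the proof,~$x$ is fixed and implied constants may depend on it.

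For~$t\le T$ and~$j\ge0$ let
\[M_t:=\sum_{u\in V_t}d_t(u)\quad\text{and}\quad S_j(t):=\sum_{u\in V_t:\,d_t(u)\le j+1}d_t(u).\]
By~(\ref{jensen}), the maximum degree~$\Delta$ of~$G_T$ is~$O(T^{1/100})$. A vertex with~$d_T(u)\le n_1$ or~$d_T(u)>n_2$ has~$|d_T(u)-\lambda_T|\ge\varepsilon x/2$. So, again by~(\ref{jensen}), the sum of~$1+d_T(u)$ over these vertices is at most~$C_\varepsilon x^{-39}T\le\eta M_T$. Writing~$N_0$ for the number of isolated vertices of~$G_T$, we get
\begin{equation}\label{initial}
N_0\le\eta M_T,\qquad S_j(T)\le\eta M_T\ \ (j<n_1),\qquad S_{n_2}(T)\ge(1-\eta)M_T.
\end{equation}

We measure time by the clock~$\tau_t=\frac12\log(M_T/M_t)$. Consider a step~$t\le T$ with~$\tau_t\le\tau^*$, so that~$M_t\ge x^{-4}M_T$, and write~$d=d_t(v_t)$. The clock advances by~$d/M_t+O(\Delta^2/T^2)$, and
\begin{align*}
S_j(t-1)-S_j(t)={}&-d\,\ind(d\le j+1)\\
&+\sum_{u:\,uv_t\in G_t}\big((j+1)\ind(d_t(u)=j+2)-\ind(d_t(u)\le j+1)\big).
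\end{align*}
For fixed~$j$, the last sum is~$O(\Delta)$. By Step~1 of the previous proof and Lemma~\ref{edge_lem}$(a)$, its mean given~${\cal F}_t$ is
\[\frac{d}{M_t}\big((j+1)S_{j+1}(t)-(j+2)S_j(t)\big)+O\left(\frac{\Delta^3}{T}\right).\]
There are at most~$T$ steps. The error terms therefore add up to~$O(\Delta^3)$, and by Doob's inequality the accumulated deviations from the conditional means are uniformly~$O(\Delta\sqrt T)$ in probability. Both are~$o(M_T)$.

For~$0\le\tau\le\tau^*$, let~$t(\tau)$ be the largest~$t\le T$ with~$\tau_t\ge\tau$, and put
\[s_j(\tau):=\frac{S_j(t(\tau))}{M_T},\qquad K_j(\tau):=\frac1{M_T}\sum_{t(\tau)<t\le T}d_t(v_t)\ind(d_t(v_t)\le j+1).\]
We have~$M_{t(\tau)}/M_T=e^{-2\tau}+o(1)$, and each step changes~$S_j/M_T$ by~$O(\Delta/T)$. The estimates above thus give, uniformly in~$\tau$,
\begin{equation}\label{fluid}
s_j(\tau)=s_j(0)+\int_0^\tau\big((j+1)s_{j+1}(r)-(j+2)s_j(r)\big)dr-K_j(\tau)+o_{\PP}(1),
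\end{equation}
where~$o_{\PP}(1)$ denotes a term tending to zero in probability.

Let~$N_1$ be the number of vertices whose degree falls from one to zero at some step~$t\le T$. Every rule satisfies~$L\le N_0+N_1$. For MAX equality holds, since it deletes no isolated vertex while an edge remains. The conditional mean of the contribution of step~$t$ to~$N_1$ is~$dS_0(t)/M_t+O(\Delta^3/T)$, as long as~$\tau_t\le\tau^*$. All later steps together contribute at most~$x^{-4}M_T$. Arguing as for~(\ref{fluid}), we get
\begin{equation}\label{n_one}
\left|\frac{N_1}{M_T}-\int_0^{\tau^*}s_0(\tau)\,d\tau\right|\le\eta+o_{\PP}(1).
\end{equation}

Each~$K_j$ is nondecreasing and grows by at most~$\tau'-\tau+o(1)$ on~$[\tau,\tau']$. By~(\ref{fluid}) and the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which~$(s_j,K_j)_{j\le n_2+1}$ converges in law, in the uniform norm, to a family of Lipschitz functions. By Skorokhod's representation theorem we may treat this convergence as almost sure. In the limit put~$g_j(\tau)=e^{2\tau}s_j(\tau)$. Then~$0\le g_0\le g_1\le\cdots\le1$, and~(\ref{fluid}) becomes
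\begin{equation}\label{limit_eq}
g_j'=(j+1)g_{j+1}-jg_j-e^{2\tau}K_j'\qquad(j\le n_2).
\end{equation}

For every degree rule,~$g$ is therefore a subsolution. By~(\ref{initial}) we have~$g_j(0)\le\eta$ for~$j<n_1$. Comparing~$g$ with~$f^{(n_1)}$ through Lemma~\ref{cap_lem}$(a)$ gives~$g_0\le f_0^{(n_1)}+\eta e^\tau$. As this holds for every subsequential limit, we get from~(\ref{initial}) and~(\ref{n_one}) that
\begin{equation}\label{l_up}
L/M_T\le w_{n_1}+3\eta+o_{\PP}(1).
\end{equation}

Now consider MAX. If~$g_j(\tau)<1$, then for large~$m$ a vertex of degree greater than~$j+1$ is present throughout a fixed clock interval around~$\tau$, and so~$K_j$ is constant there. By~(\ref{limit_eq}),~$g$ is also a supersolution. Moreover~$g_{n_2}'\ge0$ almost everywhere on~$\{g_{n_2}<1\}$, so~(\ref{initial}) gives~$g_{n_2}\ge1-\eta$ throughout. Lemma~\ref{cap_lem}$(a)$ now gives~$g_0\ge f_0^{(n_2)}-\eta e^\tau$. Since~$\int_{\tau^*}^\infty e^{-2\tau}d\tau\le\eta$, we conclude that for MAX,
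\begin{equation}\label{l_low}
L/M_T\ge w_{n_2}-3\eta-o_{\PP}(1).
\end{equation}

Finally, on~$E_T$ we have~$|pM_T-x^2|\le2x^{8/5}$ for large~$m$. As~$x\to\infty$,
\[x^2w_{n_1}\to\frac{\kappa}{(1-\varepsilon)^2},\qquad x^2w_{n_2}\to\frac{\kappa}{(1+\varepsilon)^2},\qquad x^2\eta\to0,\]
and the bound on~$\PP(E_T^c)$ tends to zero. Letting~$m\to\infty$, then~$x\to\infty$ and then~$\varepsilon\to0$ in~(\ref{l_up}) and~(\ref{l_low}) proves~(\ref{opt_lim}), and~(\ref{max_lim}) in probability. Convergence in mean follows because~$pL$ is uniformly integrable by Theorem~\ref{barrier}.\qed

\subsection*{The Limiting System}

It remains to study the recursion~(\ref{f_def}). The comparison principle below expresses the fact that deleting from the top keeps a distribution stochastically smallest. The same idea is used for particle systems with selection, see for example~\cite{demasi}.

\begin{Lemma}\label{cap_lem}
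$(a)$ The family~$f^{(n)}$ is both a subsolution and a supersolution. Suppose that~$(g_j)_{j\le n}$ is a subsolution,~$(h_j)_{j\le n}$ is a supersolution and~$\eta\ge0$. If~$g_j(0)\le h_j(0)+\eta$ for all~$j<n$ and~$g_n\le h_n+\eta e^\tau$, then~$g_j\le h_j+\eta e^\tau$ for all~$j\le n$.\\
$(b)$ The limit~$\kappa$ in~(\ref{kappa_def}) exists, and
\[\frac{11}{2}\le\kappa\le2+10\sqrt{2\pi}\,e^{-3/2}<7.6.\]
\end{Lemma}

\emph{Proof of Lemma~\ref{cap_lem}}: Write~(\ref{f_def}) as~$f_j=\min(1,I_j)$. By downward induction, all~$f_j$ and~$I_j$ are continuous, nonnegative and nondecreasing, and~$I_j'=(j+1)f_{j+1}-jI_j$. So~$f_j$ satisfies the inequality of Definition~\ref{sub_def} with equality on~$\{f_j<1\}$. On~$\{f_j=1\}$ we have~$f_j'=0\le I_j'\le(j+1)f_{j+1}-j$ almost everywhere. This proves the first statement.

For the comparison, suppose that the conclusion holds for~$j+1$ and let~$y=g_j-h_j-\eta e^\tau$. Where~$y>0$ we have~$h_j<1$, so almost everywhere on that set,
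\[y'\le(j+1)\eta e^\tau-j(g_j-h_j)-\eta e^\tau=-jy\le0.\]
Since~$y(0)\le0$, it follows that~$y\le0$. This proves~$(a)$.

We next show that the limit exists. Let~$B_j(\tau)$ be the probability that a Binomial$(n,e^{-\tau})$ variable is at most~$j$. Then~$B_j'=(j+1)(B_{j+1}-B_j)$, so~$(B_j)_{j\le n}$ is a subsolution, and~$(a)$ gives~$f^{(n)}_j\ge B_j$. Fix~$0<\varepsilon<1/2$ and~$1\le b\le n$, and define~$\tau_0$ by~$ne^{-\tau_0}=(1-\varepsilon)b$. By the Chernoff bound,~$f_b^{(n)}(\tau)\ge1-\eta_b$ for~$\tau\ge\tau_0$, where~$\eta_b=e^{-\varepsilon^2b/6}$. Comparing~$f^{(b)}$ with~$(f_j^{(n)}(\tau_0+\cdot))_{j\le b}$, we get~$f_0^{(n)}(\tau_0+\tau)\ge f_0^{(b)}(\tau)-\eta_be^\tau$. Hence
\[n^2w_n\ge n^2e^{-2\tau_0}(w_b-\eta_b)=(1-\varepsilon)^2b^2(w_b-\eta_b).\]
It follows that~$\liminf n^2w_n\ge(1-\varepsilon)^2\limsup b^2w_b$. As~$\varepsilon$ is arbitrary, the limit exists in~$[0,\infty]$.

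For the numerical bounds we use the functions
\[\phi_j(u):=(u-j)\frac{e^{-u}u^j}{j!}.\]
Differentiation gives~$-u\phi_j'(u)=(j+1)\phi_{j+1}(u)-j\phi_j(u)$. So if~$u$ is a constant multiple of~$e^{-\tau}$, then the~$\phi_j(u)$, as functions of~$\tau$, satisfy the inequalities of Definition~\ref{sub_def} with equality. By Stirling's formula, for~$j\ge1$ and~$z>0$,
\begin{equation}\label{stirling}
\phi_j(j+z\sqrt j)=\frac{z}{\sqrt{2\pi}}\exp\left(-z^2\psi\left(\frac z{\sqrt j}\right)-r_j\right),\qquad0\le r_j\le\frac1{12j},
\end{equation}
where
\[\psi(y):=\frac{y-\log(1+y)}{y^2}=\int_0^1\frac{r\,dr}{1+ry}.\]

Since~$\psi$ is decreasing,~(\ref{stirling}) is at most~$z(1+z)e^{-z}/\sqrt{2\pi}<0.34<1/e$. Also~$\phi_0\le1/e$. So~$g_j=e\phi_j(u)$ with~$u=(1+\varepsilon)ne^{-\tau}$ is a subsolution. By the Poisson lower tail bound,~$g_j(0)\le\eta$ for all~$j<n$, with~$\eta$ exponentially small in~$n$. Part~$(a)$ gives~$f_0^{(n)}\ge ue^{1-u}-\eta e^\tau$. As~$f_0^{(n)}$ is nondecreasing, we also get~$f_0^{(n)}\ge1-\eta e^\tau$ when~$u\le1$. Integrating and letting~$n\to\infty$,
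\[(1+\varepsilon)^2\kappa\ge\int_0^1u\,du+\int_1^\infty u^2e^{1-u}\,du=\frac{11}2,\]
and the lower bound follows on letting~$\varepsilon\to0$.

For the upper bound put~$c=\sqrt{2\pi e}$ and~$u_j=j+1+\sqrt{j+1}$. A direct calculation gives~$\phi_j(u_j)=\phi_{j+1}(u_j)$. For~$0<y\le1$ we have
\[\psi(y)+\frac{y^2}{12}\le\frac12-\frac y3+\frac{y^2}{4}+\frac{y^2}{12}\le\frac12,\]
so~(\ref{stirling}) with~$z=1$ shows that this common value is at least~$1/c$. Since~$\phi_{j+1}$ is log-concave on~$(j+1,\infty)$, it follows that~$c\phi_{j+1}\ge1$ on~$[u_j,u_{j+1}]$. With~$u=ne^{-\tau}$, define~$h_j=1$ for~$u\le u_j$ and~$h_j=\min(1,c\phi_j(u))$ for~$u>u_j$. These functions are locally Lipschitz and nonnegative, and~$h_n\equiv1$. Where~$h_j<1$ we have~$h_j=c\phi_j$ and~$h_{j+1}\le c\phi_{j+1}$, so~$h$ is a supersolution. Part~$(a)$ gives~$f_0^{(n)}\le h_0$, and since~$u_0=2$,
\[n^2w_n\le\int_0^2u\,du+c\int_2^\infty u^2e^{-u}\,du=2+10ce^{-2}.\]
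This is the upper bound in~$(b)$.\qed

\begin{thebibliography}{99}

\bibitem{curveball} C. J. Carstens, A. Berger and G. Strona, A unifying framework for fast randomization of ecological networks with fixed (node) degrees, \emph{MethodsX} \textbf{5} (2018), 773--780.

\bibitem{demasi} A. De Masi, P. A. Ferrari, E. Presutti and N. Soprano-Loto, Hydrodynamics of the $N$-BBM process, arXiv:1707.00799.

\bibitem{feige} U. Feige and D. Ron, Finding hidden cliques in linear time, \emph{DMTCS Proceedings} \textbf{AM} (2010), 189--204.

\bibitem{frieze} A. M. Frieze, On the independence number of random graphs, \emph{Discrete Mathematics} \textbf{81} (1990), 171--175.

\bibitem{ganesan} G. Ganesan, A probabilistic model for data redundancy in the feature domain, arXiv preprint, September 2023.

\bibitem{gao} P. Gao and Y. Ohapkin, Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity, \emph{Random Structures and Algorithms} \textbf{62} (2023); arXiv:2007.02216.

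\bibitem{griggs} J. R. Griggs, Lower bounds on the independence number in terms of the degrees, \emph{Journal of Combinatorial Theory, Series B} \textbf{34} (1983), 22--39.

\bibitem{gm} G. R. Grimmett and C. J. H. McDiarmid, On colouring random graphs, \emph{Mathematical Proceedings of the Cambridge Philosophical Society} \textbf{77} (1975), 313--324.

\bibitem{jlr} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{js} M. Jonckheere and M. S\'aenz, Asymptotic optimality of degree-greedy discovering of independent sets in configuration model graphs, arXiv:1808.10358.

\bibitem{kuhn} M. Kuhn and K. Johnson, \emph{Applied Predictive Modeling}, Springer, 2013.

\bibitem{lw} A. Liebenau and N. Wormald, Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph, \emph{Journal of the European Mathematical Society} \textbf{26} (2024), 1--40.

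\bibitem{matula} D. W. Matula and L. L. Beck, Smallest-last ordering and clustering and graph coloring algorithms, \emph{Journal of the ACM} \textbf{30} (1983), 417--427.

\bibitem{mckay} B. D. McKay, Subgraphs of dense random graphs with specified degrees, \emph{Combinatorics, Probability and Computing} \textbf{20} (2011), 413--433.

\bibitem{spz} C. Schmidt, H. D. Pfister and L. Zdeborov\'a, On minimal sets to destroy the $k$-core in random networks, arXiv:1806.03134.

\bibitem{umar} A. H. Umar, J. Barbier, M. Jonckheere and M. S\'aenz, On the slow convergence to trivial solutions of algorithms for hard optimization problems, arXiv:2608.18910.

\bibitem{weigt} M. Weigt, Dynamics of heuristic optimization algorithms on random graphs, \emph{European Physical Journal B} \textbf{28} (2002), 369--381.

\bibitem{wormald} N. C. Wormald, Differential equations for random processes and random graphs, \emph{Annals of Applied Probability} \textbf{5} (1995), 1217--1235.

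\end{thebibliography}

\end{document}
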